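\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,times,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand\Erw{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\ii{\mathrm i}
\newcommand\dd{\,\mathrm d}
\newcommand\eps{\varepsilon}
\newcommand\dc{d_{k,\mathrm{cond}}}
\renewcommand\Re{\operatorname{Re}}

\begin{document}

\title{Counting colourings between the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z_q(G)$ be the chromatic polynomial of $G$ evaluated at $q$, and let $m=\lceil dn/2\rceil$ with $d$ fixed.
For a large integer $k$, the difference $\ln Z_k(G(n,m))-\ln\Erw[Z_k(G(n,m))]$ is bounded in probability for all $d$ below the condensation threshold, which is about $2k\ln k$ [Bapst, Coja-Oghlan and Efthymiou 2014].
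We determine, up to an additive constant in $d$, how far this theorem extends to a non-integer number $q>1$ of colours.
For $d\geq40$ it fails at \emph{every} non-integer $1<q<d-3$: for infinitely many $n$ the logarithms of $|Z_q|$ and $|\Erw Z_q|$ differ by $\Omega(\sqrt n)$ with probability at least $1/4$.
Conversely, for an absolute constant $C$ it holds at every complex $q$ with $|q|\geq d+C$, with an explicit limit law.
For large $d$ and all $q\in(1,d)$ outside a set of measure $O(\sqrt d)$, the lower bound holds for any choice of centring.
As an application, the largest modulus of a chromatic root of $G(n,m)$ is within an absolute constant of $d$ with high probability.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Write $G(n,m)$ for a uniformly random graph with vertex set $[n]$ and $m$ edges.
Throughout, $m=\lceil dn/2\rceil$ for a fixed $d>0$.
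Let $Z_k(G)$ count the proper $k$-colourings of $G$.
Bapst, Coja-Oghlan and Efthymiou~\cite{BCE} discovered that
$$\ln Z_k(G(n,m))-\ln\Erw[Z_k(G(n,m))]$$
is bounded in probability, although both terms are of order $n$.
Their theorem covers all integers $k\geq3$ when $d<2(k-1)\ln(k-1)$.
For large $k$ it covers all $d$ below the condensation threshold $\dc=(2k-1)\ln k-2\ln2+o_k(1)$.
From it they deduced that a random colouring of the random graph is contiguous with respect to a planted one.

They also showed that the difference is not confined to any fixed interval with probability tending to one.
Moreover, the theorem is false for $d>\dc$~\cite{Cond}.
Rassmann~\cite{Rassmann} later identified the limit law.
Let
\begin{equation}\label{eq_ld}
\lambda_l=\frac{d^l}{2l},\qquad\delta_l(q)=\frac{(-1)^l}{(q-1)^{l-1}},
\end{equation}
and let $(X_l)_{l\geq3}$ be independent Poisson variables with means $\lambda_l$.
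Then the difference converges in distribution to
\begin{equation}\label{eq_Ras}
\sum_{l\geq3}\big(X_l\ln(1+\delta_l(k))-\lambda_l\delta_l(k)\big).
\end{equation}

\subsection{Non-integer numbers of colours}
We examine the remaining hypothesis, that $k$ is an integer.
The function $k\mapsto Z_k(G)$ is a polynomial, so $Z_q(G)$ is defined for every complex $q$, and one can ask whether
\begin{equation}\label{eq_conc}
\lim_{\omega\to\infty}\liminf_{n\to\infty}\pr\Big[\big|\ln|Z_q(G(n,m))|-\ln|\Erw[Z_q(G(n,m))]|\big|\leq\omega\Big]=1.
\end{equation}
The usual explanation of the integer case does not seem to involve integrality.
A forest with $n$ vertices and $m$ edges has chromatic polynomial $q^n(1-1/q)^m$, and a lone cycle of length $l$ contributes a factor $1+\delta_l(q)$.
This suggests that
$$W_n(q)=\frac{Z_q(G(n,m))}{q^n(1-1/q)^m}$$
is governed by the short cycles for every $q$.
In addition, the series~\eqref{eq_Ras} converges for each real $k>2$ as long as $d<(k-1)^2$.
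Thus one might expect~\eqref{eq_conc} to hold for real $q$ until $d$ is about $2q\ln q$.

\subsection{Results}
Our first theorem shows that~\eqref{eq_conc} breaks down much earlier, however close $q$ is to an integer.

\begin{theorem}\label{Thm_lower}
Assume that $d\geq40$ and that $1<q<d-3$ is not an integer.
There is $\eta=\eta(d,q)>0$ such that for infinitely many $n$,
$$\pr\Big[\big|\ln|Z_q(G(n,m))|-\ln|\Erw[Z_q(G(n,m))]|\big|\leq\eta\sqrt n\Big]\leq3/4.$$
\end{theorem}

The bound $d-3$ is optimal up to an additive constant.

\begin{theorem}\label{Thm_upper}
There is an absolute constant $C$ such that the following holds for every $d>0$.
With respect to the uniform norm on $\{q\in\mathbb C:|q|\geq d+C\}$, the random function $W_n$ converges in distribution to
$$W(q)=\prod_{l\geq3}(1+\delta_l(q))^{X_l}.$$
Furthermore, \eqref{eq_conc} holds for every complex $q$ with $|q|\geq d+C$.
\end{theorem}

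Hence for a non-integer $q>1$ the threshold for~\eqref{eq_conc} is $d=q+O(1)$, while for an integer it is $d\sim2q\ln q$.
The proof also locates the outermost \emph{chromatic root}, i.e., zero of $q\mapsto Z_q$.

\begin{corollary}\label{Cor_roots}
There is an absolute constant $C$ such that for every $d>0$, w.h.p.\ the largest modulus of a chromatic root of $G(n,m)$ lies between $d-C$ and $d+C$.
\end{corollary}

Theorem~\ref{Thm_lower} leaves open the possibility that rare graphs distort the mean and that $\ln|Z_q|$ concentrates about some other value.
For large $d$ and most $q$ we can exclude this.

\begin{theorem}\label{Thm_any}
There is an absolute constant $C$ such that the following holds if $d\geq C$ and $C\sqrt d\leq t<d-1$.
\begin{enumerate}
\item W.h.p.\ the set of $q\in(1,d-t]$ with $|W_n(q)|<\exp(tn/(5d))$ has Lebesgue measure at most $4t\exp(-t^2/(Cd))$.
\item There are $\eta>0$ and a deterministic set $\mathcal E$ of measure at most $6t\exp(-t^2/(Cd))$ such that for each $q\in(1,d-t]\setminus\mathcal E$ there are infinitely many $n$ with
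$$\sup_{a\in\mathbb R}\pr\Big[\big|\ln|Z_q(G(n,m))|-a\big|\leq\eta\sqrt n\Big]\leq3/4.$$
\end{enumerate}
\end{theorem}

If $t$ is a fixed fraction of $d$, then the measure of $\mathcal E$ is exponentially small in $d$.
Some exceptional set is necessary, since by~\cite{BCE} it must contain all large integers $k\leq d-t$ with $d<\dc$.
We do not know whether it has to contain any non-integers, nor whether the two $\sqrt n$ lower bounds hold for all large $n$.
Our value of $C$ is very large and has not been optimised.

\subsection{Discussion and further related work}
For integers the picture has been completed since~\cite{BCE}.
The condensation threshold is known for all $k\geq3$~\cite{CKPZ}, and so is the limit law below it in the binomial random graph~\cite{COKM}.
Recently Chen, Wang and Zhang~\cite{CWZ}, for regular graphs, and Li, Shao, Shi and Yang~\cite{LSSY}, for $G(n,d/n)$, used small subgraph conditioning to obtain zero-free regions for the Potts partition function.
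These are the results closest to Theorem~\ref{Thm_upper}.
However, their complex variable is the edge weight, and $q$ remains an integer.
All these arguments work with the $q\times q$ overlap matrix of two colourings or with a planted colouring, and neither exists for other $q$.

For complex $q$, Sokal~\cite{Sokal} proved that the chromatic roots of a graph of maximum degree $\Delta$ have modulus $O(\Delta)$.
Bencs and Regts~\cite{BR} obtained the bound $4.25\Delta$.
Outside Sokal's disc, Ab\'ert and Hubai~\cite{AH} found the exponential growth rate of $Z_q$ on regular graphs of large girth.
In $G(n,m)$ the maximum degree has order $\ln n/\ln\ln n$, so such bounds say nothing about any fixed $q$.
We are not aware of an earlier proof that the chromatic roots of $G(n,m)$ stay bounded when $d>1$.
Van Bussel et al.~\cite{VB} computed them for $n\leq30$ and fitted the line $0.91d-0.79$ to the largest modulus.
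Corollary~\ref{Cor_roots} confirms linear growth and shows that the limiting slope is~$1$.

The main new step is a second moment bound for complex $q$ that is tight up to a constant factor.
In place of the overlap matrix we use a sum over the partitions of $[n]$, each term of which we estimate by a contour integral.
Several other ingredients are borrowed.
The passage from such a bound to the convergence of a random analytic function follows Bordenave, Chafa\"\i\ and Garc\'\i a-Zelada~\cite{BCG} and Coste~\cite{Coste}.
The generating function for the first moment goes back to Tutte~\cite{Tutte}, and its Airy behaviour for a real parameter was analysed by Dovgal et al.~\cite{Dovgal} in work on random digraphs.
Proving non-concentration by chaining couplings between different values of $n$ is an idea of Heckel~\cite{Heckel}.

\subsection{Preliminaries and notation}
We take $n$ to be large.
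Implied constants may depend on $d$, and in Section~\ref{Sec_first} on $q$.
\emph{Absolute} constants depend on nothing.
We set $\ln0=-\infty$ and $x_+=\max\{x,0\}$.
We write $(x)_j$ for the falling factorial and $[x^j]f$ for a Taylor coefficient.

For a partition $\rho$ of $[n]$ let $|\rho|$ be its number of blocks and let $\|\rho\|=\sum_{B\in\rho}|B|^2$.
We write $\rho\geq\pi$ if $\pi$ refines $\rho$.
A map on $[n]$ is identified with the partition into its non-empty fibres when we use this notation.
For any multigraph $G$ on $[n]$,
\begin{equation}\label{eq_Z}
Z_q(G)=\sum_\rho(q)_{|\rho|}\mathbf 1\{\text{no edge of $G$ lies within a block of $\rho$}\}.
\end{equation}
Let $C_{l,n}$ be the number of $l$-cycles in $G(n,m)$.
We need the following standard properties; see~\cite{Bollobas,JLR}.

\begin{fact}\label{Fact_std}
Suppose that $m=dn/2+O(1)$ and fix $L$.
\begin{enumerate}
\item The vector $(C_{3,n},\ldots,C_{L,n})$ converges in distribution to $(X_3,\ldots,X_L)$.
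\item W.h.p.\ no subgraph on at most $L$ vertices has more edges than vertices.
\item The numbers of isolated vertices and of isolated edges both have mean $\Theta(n)$ and variance $O(n)$.
\end{enumerate}
\end{fact}

\section{Outline of the proof}

For an integer $k\geq3$ we have $\Erw[W_n(k)]=\Theta(1)$.
Between the integers the relevant generating function has a branch point, which contributes a term proportional to $\sin(\pi q)$.
In Section~\ref{Sec_first} we show that this term dominates.

\begin{proposition}\label{Prop_first}
If $d\geq40$ and $1<q<d-3$ is not an integer, then $n^{-1}\ln|\Erw[W_n(q)]|$ converges to a strictly positive limit.
\end{proposition}

On the other hand, $\ln|W_n(q)|$ cannot be tightly concentrated about a value of order $n$.

\begin{lemma}\label{Lem_chain}
For any $d,\eps>0$ there is $\eta>0$ with the following property.
If $q>1$ and the real numbers $a_n$ satisfy
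$\pr[|\ln|W_n(q)|-a_n|\leq\eta\sqrt n]>3/4$ for all large $n$, then $\limsup|a_n|/n\leq\eps$.
\end{lemma}
\begin{proof}
Add an isolated vertex to $G(n,m)$ and relabel the vertices at random.
The result is distributed as $G(n+1,m)$ biased by its number $X$ of isolated vertices.
Its total variation distance from $G(n+1,m)$ is therefore $\frac12\Erw|X/\Erw[X]-1|$, which is $O(n^{-1/2})$ by Fact~\ref{Fact_std}.
Likewise, adding an isolated edge produces $G(n+2,m+1)$ up to distance $O(n^{-1/2})$.

Neither operation changes the ratio of $Z_q$ to the forest value with the same numbers of vertices and edges.
A bounded number of these steps, taken forwards or backwards, leads from $(n,\lceil dn/2\rceil)$ to $(n+1,\lceil d(n+1)/2\rceil)$.
Hence the laws of $W_n(q)$ and $W_{n+1}(q)$ are at distance at most $A/\sqrt n$, where $A=A(d)$.

Let $n'=n+\lfloor\sqrt n/(4A)\rfloor$.
For $n\leq j\leq n'$ the laws of $W_n(q)$ and $W_j(q)$ are at distance at most $1/4$.
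So the intervals $a_n\pm\eta\sqrt n$ and $a_j\pm\eta\sqrt j$ intersect, and $|a_j-a_n|\leq3\eta\sqrt n\leq15A\eta(n'-n)$.
Iterating the map $n\mapsto n'$ gives $\limsup|a_n|/n\leq15A\eta$.
Take $\eta=\eps/(15A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_lower}]
Apply Lemma~\ref{Lem_chain} with $a_n=\ln|\Erw[W_n(q)]|$ and with $\eps$ equal to half the limit in Proposition~\ref{Prop_first}.
The conclusion of the lemma is false, so its hypothesis fails for infinitely many $n$.
\end{proof}

For Theorem~\ref{Thm_upper} we expand $W_n(q)=\sum_{j\geq0}w_{n,j}q^{-j}$ on $|q|>1$.
Each coefficient is determined by the short cycles, as we check in Section~\ref{Sec_cycles}.

\begin{proposition}\label{Prop_cycles}
Fix $J$. W.h.p.\ $w_{n,0},\ldots,w_{n,J}$ equal the corresponding coefficients of $\prod_{l=3}^{J+1}(1+\delta_l(q))^{C_{l,n}}$.
\end{proposition}

The tail of the series is controlled by the following bound, which we prove in Section~\ref{Sec_second}.

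\begin{proposition}\label{Prop_second}
Let $d>0$ and $R=d+100e^{54}$. Then $\Erw|W_n(q)|^2=O(1)$ uniformly on the circle $|q|=R$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{Thm_upper}]
Let $U=\{|q|\geq R+1\}\cup\{\infty\}$.
On $U$ we have $|\delta_l(q)|\leq R^{1-l}<1$, and $\sum_l\lambda_lR^{1-l}<\infty$.
Thus the product $W$ almost surely converges uniformly on $U$, and $\inf_U|W|>0$.
By dominated convergence, $\Erw[W(q)]=\exp(\sum_{l\geq3}\lambda_l\delta_l(q))\neq0$.

Proposition~\ref{Prop_second} and Parseval's identity give $\sum_j\Erw|w_{n,j}|^2R^{-2j}=O(1)$.
Consequently, uniformly in $n$ and $J$,
$$\Erw\sup_{q\in U}\Big|\sum_{j>J}w_{n,j}q^{-j}\Big|=O\big((R/(R+1))^J\big).$$
By Proposition~\ref{Prop_cycles} and Fact~\ref{Fact_std}, for each $J$ the vector $(w_{n,0},\ldots,w_{n,J})$ converges in distribution to the first $J+1$ coefficients of $W$.
These two statements imply that $W_n\to W$ in distribution in the uniform norm on $U$~\cite[Theorem~3.2]{Bill}.

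The coefficient bound also yields $\Erw|W_n(q)|^2=O(1)$ for $q\in U$.
Hence $\Erw[W_n(q)]\to\Erw[W(q)]$ by uniform integrability.
Since $\ln|W_n(q)|$ is bounded in probability, \eqref{eq_conc} follows.
\end{proof}

Knowing the polynomial so precisely outside a disc forces its roots towards the boundary of that disc.
This in turn makes the polynomial large inside.
Section~\ref{Sec_disc} contains the details.

\begin{proposition}\label{Prop_disc}
Let $r=R+2$, and let $K=2(r+1-d)$, which is an absolute constant.
W.h.p.\ the following statements hold.
\begin{enumerate}
\item The chromatic roots $q_1,\ldots,q_n$ of $G(n,m)$ satisfy $|q_j|<r$ and $\sum_j(r-|q_j|)\leq Kn$.
\item For fixed $t\geq4\sqrt{Kr}$, we have $\ln|W_n(q)|\geq tn/(2r)-o(n)$ uniformly for all $q\in(1,r-t]$ outside a set of measure at most $4t\exp(-t^2/(16Kr))$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Corollary~\ref{Cor_roots} and Theorem~\ref{Thm_any}]
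The first part of Proposition~\ref{Prop_disc} gives $r-K\leq\max_j|q_j|<r$, which is the corollary.
For large $C$ we have $d\leq r\leq2d$, so the second part gives Theorem~\ref{Thm_any}(1).

Let $\mathcal E$ be the Borel set of all $q\in(1,d-t]$ such that $\pr[|W_n(q)|<e^{tn/(5d)}]>3/4$ for all large $n$.
By Fatou's lemma, Fubini's theorem and part~(1),
$$\tfrac34\operatorname{Leb}(\mathcal E)\leq\liminf_{n\to\infty}\int_1^{d-t}\pr\big[|W_n(q)|<e^{tn/(5d)}\big]\dd q\leq4t\exp(-t^2/(Cd)).$$
Take $\eta$ from Lemma~\ref{Lem_chain} with $\eps=t/(10d)$.
If the supremum in part~(2) exceeds $3/4$ for all large $n$, then that lemma shows that $q\in\mathcal E$.
\end{proof}

\section{The first moment}\label{Sec_first}

\subsection{A Gaussian integral}
We begin with a formula that serves for both moments.
Let $\Re\beta>0$, let $s_1,\ldots,s_p$ be positive integers and let $S\geq0$.
Put
$$\gamma(\mathrm dt)=(2\pi\beta)^{-1/2}e^{-t^2/(2\beta)}\dd t\quad(t\in\mathbb R),\qquad\varphi(a)=e^a-1-a.$$
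Define entire functions on $\mathbb C^p$ by
\begin{align*}
I_S(x)&=\sum_{\ell_1,\ldots,\ell_p\geq0}\exp\Big(-\frac\beta2\Big(S+\sum_j\ell_js_j\Big)^2\Big)\prod_j\frac{x_j^{\ell_j}}{\ell_j!}
=\int\exp\Big(\ii St+\sum_jx_je^{\ii s_jt}\Big)\gamma(\mathrm dt),\\
J_S(y)&=\int\exp\Big(\sum_jy_j\varphi\big(s_j(\ii t-\beta S)\big)\Big)\gamma(\mathrm dt).
\end{align*}

\begin{lemma}\label{Lem_Gauss}
Let $y\in\mathbb C^p$, $w=\beta\sum_js_jy_j$ and $x_j=y_je^{s_jw}$. Then
\begin{equation}\label{eq_IJ}
I_S(x)=\exp\Big(\sum_jy_j+\frac{w^2}{2\beta}-Sw-\frac{\beta S^2}2\Big)J_S(y).
\end{equation}
Moreover, if $0<\eps\leq\cos(\arg\beta)-|\beta|\sum_js_j^2|y_j|$, then
\begin{equation}\label{eq_J}
|J_S(y)|\leq\frac{e^{2S}}{\sqrt\eps},\qquad
\Big|J_0(y)-\Big(1+\beta\sum_js_j^2y_j\Big)^{-1/2}\Big|\leq\frac{|\beta|^{3/2}}{\eps^2}\sum_js_j^3|y_j|.
\end{equation}
\end{lemma}
\begin{proof}
The integrand of $I_S$, including the density of $\gamma$, is entire and has Gaussian decay in each horizontal strip.
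We may therefore replace $t$ by $t+\ii(w+\beta S)$.
Collecting terms gives~\eqref{eq_IJ}.

For real $t$ we have $|\varphi(\ii t)|\leq t^2/2$.
Hence the integrand of $J_0$, including the density, has modulus at most $(2\pi|\beta|)^{-1/2}\exp(-\eps t^2/(2|\beta|))$.
This function has integral $\eps^{-1/2}$.
As $\varphi$ is $2$-Lipschitz on the left half-plane, passing from $J_0$ to $J_S$ changes the exponent by at most $2|\beta|S\sum_js_j|y_j|\leq2S$.
This proves the first bound.

For the second, replace $\varphi(\ii s_jt)$ by $-s_j^2t^2/2$ in $J_0$.
The integral becomes $(1+\beta\sum_js_j^2y_j)^{-1/2}$, and the new integrand obeys the same Gaussian bound.
The exponent changes by at most $|t|^3\sum_js_j^3|y_j|/6$.
Now use $|e^a-e^{a'}|\leq|a-a'|\max\{|e^a|,|e^{a'}|\}$ and integrate.
\end{proof}

We will combine~\eqref{eq_J} with the observation that $\Re\big((1+u)^{-1/2}\big)\geq1/2$ for $|u|<1$.

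\subsection{The generating function}
For the rest of this section let $d,q$ be as in Proposition~\ref{Prop_first}.
Let $b_0$ be the larger root of $b^2-(d-2)b+q$.
This quadratic is negative at $d-3$ and positive at $d-2$, so $b_0>d-3\geq37$ and $z_0=q/b_0<1$.
We write
$$\beta=b/n,\qquad\theta=\arg b,\qquad z=q/b,\qquad M(b)=\big|b^n\exp(nb/2-nz/2)\big|,$$
and we only consider complex $b$ with $|b|=b_0+o(1)$.
Summing over all simple graphs on $[n]$, set
$$A(\beta)=\sum_G(e^\beta-1)^{e(G)}Z_q(G).$$

Suppose that $\Re\beta>0$.
Take $p=s_1=1$ above, and let $F=I_0$ and $J(w)=J_0(w/\beta)$.
By~\eqref{eq_Z},
$$A(\beta)=\sum_\rho(q)_{|\rho|}e^{\beta(n^2-\|\rho\|)/2}=e^{nb/2}\,n!\,[x^n]F(x)^q.$$
The last equality is clear for positive integers $q$, and both sides are polynomials in $q$.
Substituting $x=we^w/\beta$ in Cauchy's formula and using~\eqref{eq_IJ}, we get
\begin{equation}\label{eq_A}
A(\beta)=\frac{e^{nb/2}n!\beta^n}{2\pi\ii}\oint\exp\big(n(z-1)w+nzw^2/2\big)J(w)^q\,\frac{1+w}{w^{n+1}}\dd w.
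\end{equation}
The contour may be the boundary of any piecewise smooth Jordan domain around $0$ on whose closure $J$ has no zeros.

To bound the integrand, note the identity
$$-\ln|w|+\Re\Big((z-1)w+\frac{zw^2}2-1+\frac z2\Big)=-\ln|w|-\frac{1-|w|^2}2-\frac{|1+w|^2-\Re(z(1+w)^2)}2.$$
If $1/2\leq|w|\leq1$, the first two terms on the right add up to at most $2(1-|w|)^2$.
If in addition $|J(w)|\leq n$, then the integrand in~\eqref{eq_A}, including the prefactor, has modulus at most
\begin{equation}\label{eq_integrand}
n^{O(1)}M(b)\exp\Big(2n(1-|w|)^2-\frac n2(1-|z|)|1+w|^2\Big).
\end{equation}

\begin{lemma}\label{Lem_far}
If $n^{-1/5}\leq|\theta|\leq\pi$, then $|A(\beta)|\leq M(|b|)\exp(-\Omega(n^{3/5}))$.
\end{lemma}
\begin{proof}
First let $|\theta|\leq1/2$.
On the disc $|w|\leq1-|\theta|$ we can apply~\eqref{eq_J} with $\eps=|\theta|/2$.
It gives $|J|\leq n$ and $J(w)=(1+w)^{-1/2}+O(n^{-1/10})\neq0$.
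Integrating over the boundary of this disc and using~\eqref{eq_integrand}, we find
$$|A(\beta)|\leq n^{O(1)}M(b)e^{2n\theta^2}\leq n^{O(1)}M(|b|)\exp\Big(2n\theta^2-\frac n2(|b|-1)(1-\cos\theta)\Big)\leq n^{O(1)}M(|b|)e^{-n\theta^2}.$$

Now let $|\theta|>1/2$.
Put $N=\binom n2$ and $v=e^{-\beta}-1$, and let $c(H)$ be the number of components of $H$.
The expansion $Z_q(G)=\sum_{H\subset G}(-1)^{e(H)}q^{c(H)}$ over spanning subgraphs gives
$$A(\beta)=e^{\beta N}\sum_Hv^{e(H)}q^{c(H)}.$$
As in Penrose's tree-graph bound (see~\cite{Sokal}), group the graphs $H$ by their minimal spanning forest $T$ under a fixed order of the edges.
The group of $T$ consists of $T$ together with an arbitrary subset of a certain set of $a(T)\leq N$ further edges.
So it contributes $v^{e(T)}q^{c(T)}e^{\beta(N-a(T))}$ to $A(\beta)$.
A forest can be specified by letting each vertex either be a root or choose a parent.
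Therefore
$$|A(\beta)|\leq e^{N(\Re\beta)_+}(q+n|v|)^n\leq e^{0.44|b|n}(3|b|)^n\leq M(|b|)\exp\big(n(\ln3+1/2-0.06|b|)\big).$$
The last exponent is $-\Omega(n)$ because $|b|\geq36$.
\end{proof}

\subsection{The branch point}
The next lemma is the only place where we use that $q$ is not an integer.

\begin{lemma}\label{Lem_near}
Uniformly for $|\ln(b/b_0)|\leq3n^{-1/5}$ we have $|A(\beta)|=M(b)\exp(O(n^{1/3}))$. In particular, $A(\beta)\neq0$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to a short arc.}
Let $\kappa=\sqrt{1-z_0}/4$ and let $Q=Q(d,q)$ be a large constant.
Consider the domain
$$\mathcal D=\{w:|w|+\kappa|1+w|\leq1,\ |1+w|\geq Qn^{-1/3}\}.$$
It is a convex neighbourhood of $0$ with its corner at $-1$ cut off.
Since $1-\cos\theta=O(n^{-2/5})$, we can apply~\eqref{eq_J} on $\mathcal D$ with $\eps=\kappa|1+w|/2$.
This gives $J(w)=(1+w)^{-1/2}(1+O(Q^{-3/2}))$.
So for large $Q$ we may use $\partial\mathcal D$ in~\eqref{eq_A}.
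By~\eqref{eq_integrand}, the part of $\partial\mathcal D$ where $1-|w|=\kappa|1+w|$ contributes at most
\begin{equation}\label{eq_outer}
n^{O(1)}M(b)\exp\big(-(1-z_0)Q^2n^{1/3}/4\big).
\end{equation}

There remains the arc $1+w=Qn^{-1/3}e^{\ii\alpha}$ with $|\alpha|\leq\arccos\kappa+o(1)$.
On it we return to the variable $x=we^w/\beta$ and write
$$x=-\beta^{-1}e^{-1-a},\qquad a=\beta^{2/3}\xi.$$
Then $a=(1+w)^2/2+O(|1+w|^3)$, and so $\xi=\frac12Q^2b_0^{-2/3}e^{2\ii\alpha}+o(1)$.
Thus in the $\xi$-plane our path tends to a circular arc through the positive real axis.
The endpoints of this limiting arc are non-real and conjugate, with real part at most $-\frac14Q^2b_0^{-2/3}$.

\emph{Step 2: the local shape of $F$.}
Substitute $\ii t=u+1+a$ in the integral defining $F$, and let $\psi(u)=\varphi(u)-u^2/2$. This gives
$$F(x)=\frac{\exp((a^2/2+a-1/2)/\beta)}{\ii\sqrt{2\pi\beta}}\int\exp\Big(\frac{au-\psi(u)}\beta\Big)\dd u,$$
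where we may integrate upwards along any vertical line.
Choose $u=h(-1+\ii\tau)$ with $h=|\beta|^{1/3}$.
Then
$$\psi(u)=\psi(-h)+\ii h\tau\varphi(-h)+h^2\tau^2/2+e^{-h}\varphi(\ii h\tau).$$
Moreover $\cos\theta-e^{-h}\sim h$.
Hence for bounded $\xi$ the real part of the exponent under the integral is at most $O(1+|\tau|)-\tau^2/4$.
That exponent tends to $\xi v-v^3/6$, where $v=-1+\ii\tau$.
By dominated convergence and the integral formula for the Airy function,
$$F(x)=|\beta|^{-1/6}\exp\Big(\frac{a-1/2}\beta\Big)f_\beta(\xi),\qquad f_\beta(\xi)\to f(\xi)=2^{1/3}\sqrt{2\pi}\operatorname{Ai}(2^{1/3}\xi).$$
The functions $f_\beta$ are entire, and the convergence is locally uniform in $\xi$ and uniform in $b$.
It follows that the contribution of the arc to $A(\beta)$ has modulus
\begin{equation}\label{eq_arc}
e^{O(\ln n)}M(b)\Big|\int e^{\Lambda\xi}f_\beta(\xi)^q\dd\xi\Big|,\qquad\text{where }\Lambda=(b+q)\beta^{-1/3}.
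\end{equation}
Here $|\Lambda|=\Theta(n^{1/3})$ and $\arg\Lambda=o(1)$.
As $q$ is real, the modulus does not depend on which continuous branch of $f_\beta^q$ is used.

\emph{Step 3: the first zero.}
The zeros of $\operatorname{Ai}$ are simple and negative.
Let $\xi_1$ be the largest zero of $f$, and choose $\delta>0$ such that $f$ has no zero in $[\xi_1-2\delta,\xi_1)$.
By Hurwitz's theorem $f_\beta$ has a simple zero $\xi_\beta\to\xi_1$.
Choose $Q$ so large that the endpoints of our arc have real part less than $\xi_1-2\delta$.

Deform the arc into the following path.
It runs straight from the first endpoint to $\xi_\beta-\delta$, then to $\xi_\beta$ and back along the two sides of a horizontal slit, and then straight to the second endpoint.
In the limit, the closed region between the old and the new path contains no zero of $f$ other than $\xi_1$.
So for large $n$ it contains no zero of $f_\beta$ other than $\xi_\beta$, and the deformation is valid.

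The two outer segments contribute $O(|e^{\Lambda\xi_\beta}|e^{-\delta|\Lambda|/2})$ to the integral.
On the two sides of the slit the values of $f_\beta^q$ differ by a factor $e^{2\pi\ii q}$.
Hence the slit contributes a term of modulus
$$2|\sin\pi q|\,\Big|e^{\Lambda\xi_\beta}\int_0^\delta e^{-\Lambda s}f_\beta(\xi_\beta-s)^q\dd s\Big|
\sim2|\sin\pi q|\,|f'(\xi_1)|^q\,\Gamma(q+1)\,\frac{|e^{\Lambda\xi_\beta}|}{|\Lambda|^{q+1}},$$
by rescaling $s$ by $|\Lambda|$ and applying dominated convergence.
Since $\sin\pi q\neq0$, the expression~\eqref{eq_arc} equals $M(b)\exp(-(c+o(1))n^{1/3})$ with $c=|\xi_1|(b_0+q)b_0^{-1/3}$.
This $c$ does not depend on $Q$, so~\eqref{eq_outer} is negligible once $Q$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_first}]
Write $b=e^s$ and $B(s)=A(\beta)\beta e^\beta(e^\beta-1)^{-m-1}$.
For real $s$ near $s_0=\ln b_0$, Cauchy's formula gives
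\begin{equation}\label{eq_coef}
\binom{\binom n2}m\Erw[Z_q(G(n,m))]=\frac1{2\pi}\int_{-\pi}^\pi B(s+\ii\theta)\dd\theta.
\end{equation}
Let $\Psi(s)=e^s/2+s-qe^{-s}/2-ds/2$.
By the choice of $b_0$ we have $\Psi'(s_0)=0$ and $\Psi''(s_0)=(b_0-z_0)/2>0$.
Since $|B(s)|=\Theta(|A(\beta)||\beta|^{-m})$, Lemma~\ref{Lem_near} shows that
$$\ln|B(s)|=m\ln n+n\Re\Psi(s)+O(n^{1/3})\qquad\text{for complex $s$ with }|s-s_0|\leq3n^{-1/5}.$$

On this disc one of the functions $\pm B$ has an analytic logarithm $\ell$ that is real on the real axis.
The Borel--Carath\'eodory inequality and Cauchy's estimates yield, for $|s-s_0|\leq2n^{-1/5}$,
$$\ell'(s)=n\Psi'(s)+O(n^{8/15}),\qquad\ell''(s)=n\Psi''(s_0)+o(n).$$
Thus $\ell'$ vanishes at a real point $s_n=s_0+O(n^{-7/15})$.
Take $s=s_n$ in~\eqref{eq_coef}.
For $|\theta|\leq n^{-1/5}$ we have
$$B(s_n+\ii\theta)=B(s_n)\exp\big(-(1+o(1))n\Psi''(s_0)\theta^2/2\big),$$
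so this range contributes $(1+o(1))B(s_n)(2\pi n\Psi''(s_0))^{-1/2}$.
By Lemma~\ref{Lem_far} the other values of $\theta$ are negligible.
The binomial coefficient in~\eqref{eq_coef} is $(en/d)^me^{o(n)}$, whence
$$\lim_{n\to\infty}\frac1n\ln|\Erw[Z_q(G(n,m))]|=\ln b_0-\frac q{2b_0}+\frac{b_0}2-\frac d2\ln\frac{eb_0}d.$$
As $b_0>q$, the right-hand side is strictly greater than
$$\ln q+\frac{b_0}2\Big(1-\frac1q\Big)-\frac d2\ln\frac{eb_0}d\geq\ln q+\frac d2\ln\Big(1-\frac1q\Big).$$
The last step is the inequality $x-1\geq\ln x$ at $x=b_0(1-1/q)/d$.
\end{proof}

\section{Counting short cycles}\label{Sec_cycles}

\begin{proof}[Proof of Proposition~\ref{Prop_cycles}]
For an integer $q\geq2$ and $a,a'\in\mathbb Z/q\mathbb Z$ we have
$$\mathbf 1\{a\neq a'\}=\Big(1-\frac1q\Big)\Big(1+\frac1{1-q}\sum_{j=1}^{q-1}e^{2\pi\ii j(a-a')/q}\Big).$$
Multiply over the edges and sum over all colour assignments.
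This gives the classical expansion
\begin{equation}\label{eq_flow}
W_n(q)=\sum_{H\subset E(G(n,m))}\frac{\operatorname{Fl}_H(q)}{(1-q)^{|H|}},
\end{equation}
where the flow polynomial $\operatorname{Fl}_H(q)$ counts the nowhere-zero $\mathbb Z/q\mathbb Z$-flows on $H$.
Both sides are rational functions, so~\eqref{eq_flow} holds for all $|q|>1$.

The polynomial $\operatorname{Fl}_H$ vanishes if $H$ has a bridge.
Otherwise its degree is $|H|-\operatorname{rk}H$, where $\operatorname{rk}H$ is the size of a spanning forest of $H$.
Thus only bridgeless sets $H$ of rank at most $J$ affect $w_{n,0},\ldots,w_{n,J}$.
Such a set touches at most $2J$ vertices.
By Fact~\ref{Fact_std}(2) with $L=2J+2$, w.h.p.\ the cycles of length at most $J+1$ are vertex-disjoint, and each such $H$ is a union of some of them.
An $l$-cycle contributes the factor $(q-1)(1-q)^{-l}=\delta_l(q)$.
So the sum in~\eqref{eq_flow} over all unions of these cycles is $\prod_{l=3}^{J+1}(1+\delta_l(q))^{C_{l,n}}$.
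\end{proof}

\section{The second moment computation}\label{Sec_second}

We now prove Proposition~\ref{Prop_second}.
In this section $L=e^{54}$, $R=d+100L$ and $|q|=R$.
We define a real number $b$ and a complex number $\beta$ by
\begin{equation}\label{eq_b}
\frac{bn}2\Big|1-\frac1q\Big|^2=m,\qquad\beta=\frac bne^{\ii\theta},\qquad\text{where }|\theta|\leq\theta_0=\arccos(1-1/R).
\end{equation}
Then $d/2\leq b\leq d+3\leq R$.
All estimates are uniform in $q$ and $\theta$.

\subsection{A sum over partitions}
Let $\mathcal G(n,j)$ be the multigraph whose $j$ edges are independent uniform elements of $[n]^2$, with loops allowed.
The multigraph $\mathcal G(n,m)$ is simple with probability $\Omega(1)$, and given this event it is distributed as $G(n,m)$.
So it suffices to show that $M_j=\Erw|Z_q(\mathcal G(n,j))|^2$ satisfies
\begin{equation}\label{eq_goal}
M_m=O\big(R^{2n}|1-1/q|^{2m}\big).
\end{equation}
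For a partition $\pi$ of $[n]$ and an integer $s\geq1$ let
$$Y_\pi(q)=\sum_{\rho\geq\pi}(q)_{|\rho|}e^{-\beta\|\rho\|/2},\qquad c_s=\sum_{H\text{ connected on }[s]}(e^\beta-1)^{e(H)}.$$

\begin{lemma}\label{Lem_Phi}
We have
$$\Phi(\beta):=\sum_{j\geq0}M_j\frac{(\beta n^2/2)^j}{j!}=e^{\beta(n^2+n)/2}\sum_\pi Y_\pi(q)Y_\pi(\bar q)\prod_{B\in\pi}c_{|B|}.$$
\end{lemma}
\begin{proof}
Replace $M_j$ by $\Erw[Z_qZ_{q'}]$ and $\bar q$ by $q'$.
By~\eqref{eq_Z} both sides are then polynomials in $q$ and $q'$, so we may take these to be positive integers.
For $\sigma:[n]\to[q]$ and $\tau:[n]\to[q']$ let $\sigma\wedge\tau$ be their common refinement.
A random edge is bichromatic under both maps with probability $1-(\|\sigma\|+\|\tau\|-\|\sigma\wedge\tau\|)/n^2$.
Hence the left-hand side equals
$$\sum_{\sigma,\tau}\exp\Big(\frac\beta2\big(n^2-\|\sigma\|-\|\tau\|+\|\sigma\wedge\tau\|\big)\Big).$$
Now expand
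$$e^{\beta\|\sigma\wedge\tau\|/2}=e^{\beta n/2}\prod_{u<v}\big(1+(e^\beta-1)\mathbf 1\{\sigma(u)=\sigma(v),\ \tau(u)=\tau(v)\}\big)$$
as a sum over graphs, and group the graphs by their partition $\pi$ into components.
For given $\pi$, the maps $\sigma$ and $\tau$ range independently over those that are constant on its blocks.
The two sums are $Y_\pi(q)$ and $Y_\pi(q')$.
\end{proof}

\subsection{A single partition}
The terms of $Y_\pi(q)$ can be superexponentially large, so we must preserve their cancellation.
Let $n_s$ be the number of blocks of $\pi$ of size $s$, and put
$$a_s=\lfloor n(L/R)^{s-1}\rfloor,\qquad g_s=\min\{n_s,a_s\},\qquad D=\sum_{s\geq2}s(n_s-a_s)_+.$$
For each $s$ select $g_s$ blocks of size $s$ and call them \emph{good}.
Call a block \emph{giant} if it has more than $n/R$ elements, and call the remaining blocks \emph{surplus}.
All singletons are good.
There are fewer than $R$ giant blocks, and none of them is good.
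The surplus and giant blocks have total size $D$.

\begin{lemma}\label{Lem_Y}
There is an absolute constant $K_0$ such that, uniformly in $\pi$,
$$|Y_\pi(q)|\leq O(1)\,R^{|\pi|}\,\big|e^{-\beta n^2/(2q)}\big|\exp\Big(6D-\frac{\Re\beta}2\sum_{B\text{ giant}}|B|^2+K_0\sum_{s\geq2:\,n_s\geq1}\frac1{n_s}\Big).$$
\end{lemma}
\begin{proof}
\emph{Step 1: an exact formula.}
Let $s_1,\ldots,s_p$ be the sizes of the good and surplus blocks, and let $n'=\sum_js_j$.
We use the functions $I_S$ and $J_S$ of Lemma~\ref{Lem_Gauss}.
Let $\mathcal P$ range over the partitions of the set of giant blocks, and let $S(T)$ be the total size of the blocks in a class $T\in\mathcal P$.
Then
\begin{equation}\label{eq_Y1}
Y_\pi(q)=[x_1\cdots x_p]\sum_{\mathcal P}(q)_{|\mathcal P|}\,I_0(x)^{q-|\mathcal P|}\prod_{T\in\mathcal P}I_{S(T)}(x).
\end{equation}
Indeed, suppose that $q$ is a positive integer and colour the giant blocks first.
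Each colour then contributes one factor $I_S$, in which $x_j$ records that block $j$ receives this colour.
As $I_0(0)=1$, both sides of~\eqref{eq_Y1} are polynomials in $q$, so it holds in general.

The substitution $x_j=y_je^{s_jw}$ with $w=\beta\sum_js_jy_j$ has Jacobian $e^{n'w}(1+\beta\sum_js_j^2y_j)$.
The change of variables formula for residues (Lagrange--Good inversion) therefore gives, for $f$ analytic at $0$,
$$[x_1\cdots x_p]f(x)=[y_1\cdots y_p]\,f(x(y))\,e^{-n'w}\Big(1+\beta\sum_js_j^2y_j\Big).$$
Together with~\eqref{eq_IJ}, this turns~\eqref{eq_Y1} into
$$Y_\pi(q)=[y_1\cdots y_p]\exp\Big(q\sum_jy_j+\frac{qw^2}{2\beta}-nw\Big)H(y),$$
where
$$H(y)=\Big(1+\beta\sum_js_j^2y_j\Big)\sum_{\mathcal P}(q)_{|\mathcal P|}\,J_0(y)^{q-|\mathcal P|}\prod_{T\in\mathcal P}e^{-\beta S(T)^2/2}J_{S(T)}(y).$$
Put $y=\zeta/q$ and $X=\sum_js_j\zeta_j-n$. Completing the square yields
\begin{equation}\label{eq_Y2}
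Y_\pi(q)=q^pe^{-\beta n^2/(2q)}\,[\zeta_1\cdots\zeta_p]\exp\Big(\sum_j\zeta_j+\frac{\beta X^2}{2q}\Big)H(\zeta/q).
\end{equation}

\emph{Step 2: bounding $H$.}
Consider the polydisc on which $|\zeta_j|\leq1$ for good blocks and $|\zeta_j|\leq s_j^{-2}$ for surplus blocks.
Let $V$ be $\sum_ss^4g_s$ plus the number of surplus blocks.
Since $L/R\leq1/100$, we have
$$V\leq n+n\sum_{s\geq2}s^4(L/R)^{s-1}\leq n(1+17L/R).$$
Consequently,
\begin{equation}\label{eq_V}
|\beta|V/R\leq(d+3+17L)/R\leq1-2/R.
\end{equation}
On the polydisc, $\sum_js_j^2|y_j|\leq V/R$ and $\sum_js_j^3|y_j|\leq(V+n)/R=O(n)$.
So~\eqref{eq_J} applies with $\eps=1/R$, and it shows that $|J_0|\leq\sqrt R$ and $\Re J_0\geq1/2-O(n^{-1/2})$.
The principal logarithm of $J_0$ is thus analytic and bounded there.
There are $O(1)$ partitions $\mathcal P$, and $\sum_{T\in\mathcal P}S(T)^2\geq\sum_{B\text{ giant}}|B|^2$.
Hence $H(\zeta/q)$ is analytic on a neighbourhood of the polydisc, and on the polydisc
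\begin{equation}\label{eq_H}
|H(\zeta/q)|\leq O(1)\prod_{B\text{ giant}}\exp\big(2|B|-|B|^2\Re\beta/2\big).
\end{equation}

\emph{Step 3: the contour.}
The function in~\eqref{eq_Y2} depends on the variables of the good blocks of size $s$ only through their sum $u_s$.
Extracting the product of these variables is therefore the same as applying $g_s!\,[u_s^{g_s}]$.
We use Cauchy's formula on the circles $u_s=g_se^{\ii\alpha_s}$ for all $s$ with $g_s\geq1$, and on $|\zeta_j|=s_j^{-2}$ for the surplus blocks.
These values are attained on the polydisc.
Each surplus block costs a factor $|e^{\zeta_j}/\zeta_j|\leq e^{1/4}s_j^2\leq e^{s_j}$.

Let $X_0=\sum_ssg_s(e^{\ii\alpha_s}-1)$.
Then $|X-X_0|\leq2D$ and $|X|,|X_0|\leq2n$, so $|X|^2\leq|X_0|^2+8nD$.
By the Cauchy--Schwarz inequality, $|X_0|^2\leq2V\sum_ss^{-2}g_s(1-\cos\alpha_s)$.
In view of~\eqref{eq_V} and $b\leq R$, we obtain
$$\Big|\frac{\beta X^2}{2q}\Big|\leq4D+\sum_s(1-\kappa_s)g_s(1-\cos\alpha_s),\qquad\text{where }\kappa_s=1-\frac{1-2/R}{s^2}.$$
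With this bound the integrals over the angles $\alpha_s$ factorise.
By Stirling's formula and Laplace's method, the factor belonging to $s$ is
$$\frac{g_s!\,e^{g_s}}{g_s^{g_s}}\int_{-\pi}^\pi e^{-\kappa_sg_s(1-\cos\alpha)}\frac{\mathrm d\alpha}{2\pi}\leq\kappa_s^{-1/2}\exp\Big(\frac{K_1}{\kappa_sg_s}\Big)$$
for an absolute constant $K_1$.
For $s=1$ this is $O(1)$, as $\kappa_1=2/R$.
For $s\geq2$ we have $\kappa_s\geq1-s^{-2}\geq3/4$, so $\prod_{s\geq2}\kappa_s^{-1/2}\leq\sqrt2$.
Furthermore $1/g_s\leq1/n_s+1/a_s$, and $\sum_{s:a_s\geq1}1/a_s=O(1)$ because the $a_s$ decrease geometrically.

Finally, insert these bounds and~\eqref{eq_H} into~\eqref{eq_Y2}, and use $p\leq|\pi|$.
The factors $e^{s_j}$ and $e^{2|B|}$ together amount to at most $e^{2D}$, which completes the proof.
\end{proof}

\subsection{Summing over the partitions}

\begin{lemma}\label{Lem_sum}
For $|\theta|\leq\theta_0$ we have $|\Phi(\beta)|\leq O(1)R^{2n}\exp(m-\Omega(n\theta^2))$.
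\end{lemma}
\begin{proof}
Every connected graph contains a spanning tree, and $|e^\beta-1|\leq e^{|\beta|}-1$.
So Cayley's formula gives
$$|c_s|\leq s^{s-2}(e^{|\beta|}-1)^{s-1}e^{|\beta|(\binom s2-s+1)}\leq s^{s-2}|\beta|^{s-1}e^{|\beta|s^2/2}.$$
Apply Lemma~\ref{Lem_Y} to both $q$ and $\bar q$ in Lemma~\ref{Lem_Phi}.
A giant block of size $s$ receives the factor $e^{-s^2\Re\beta}\leq e^{-|\beta|s^2/2}$, and every other block has $|\beta|s\leq1$.
Thus in both cases the exponential in the bound on $|c_s|$ can be replaced by $e^{h_s}$, where $h_s=\min\{|\beta|s^2,s\}/2$.
Set
$$f_s(j)=\exp\big(12s(j-a_s)_++2K_0/j\big)\quad(j\geq1),\qquad f_s(0)=1.$$
We obtain
\begin{equation}\label{eq_Phi1}
|\Phi(\beta)|\leq O(1)\exp\Big(\frac{bn}2\big(1-2\Re q^{-1}\big)\cos\theta\Big)\,\Sigma,
\end{equation}
where
$$\Sigma=\sum_\pi\prod_{s\geq1}\big(R^2s^{s-2}|\beta|^{s-1}e^{h_s}\big)^{n_s}\prod_{s\geq2}f_s(n_s).$$

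Let $\lambda=b/R^2\leq1/R$, and let $(N_s)_{s\geq1}$ be independent Poisson variables with means
$$\mu_s=n\,\frac{s^{s-2}}{s!}\lambda^{s-1}e^{-\lambda s+h_s}.$$
There are $n!/\prod_s(s!^{n_s}n_s!)$ partitions with given block counts. Therefore
$$\Sigma=n!\Big(\frac{R^2e^\lambda}n\Big)^n\exp\Big(\sum_s\mu_s\Big)\,\Erw\Big[\mathbf 1\Big\{\sum_ssN_s=n\Big\}\prod_{s\geq2}f_s(N_s)\Big].$$
The generating function of labelled trees satisfies $\sum_ss^{s-2}(\lambda e^{-\lambda})^s/s!=\lambda-\lambda^2/2$.
As $e^{h_s}-1\leq|\beta|s^2e^{s/2}$, it follows that $\sum_s\mu_s=n(1-\lambda/2)+O(1)$.
Given $(N_s)_{s\geq2}$, the indicator prescribes the value of $N_1$.
Any one value has probability $O(n^{-1/2})$, since $\mu_1=\Theta(n)$.
By Stirling's formula,
\begin{equation}\label{eq_Sigma}
\Sigma\leq O(1)R^{2n}e^{\lambda n/2}\prod_{s\geq2}\Erw[f_s(N_s)].
\end{equation}

We claim that the product is $O(1)$.
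By the Cauchy--Schwarz inequality, it suffices to treat the squares of the two factors of $f_s$ separately.
First, $\mu_s\leq ne^{3s/2}R^{1-s}$, while every integer $j>a_s$ exceeds $n(L/R)^{s-1}$.
For $s\geq2$ this gives $e^{24s+1}\mu_s/j\leq e^{26s}L^{1-s}\leq2^{-s}$. Hence
$$\Erw\big[e^{24s(N_s-a_s)_+}\big]\leq1+\sum_{j>a_s}\Big(\frac{e^{24s+1}\mu_s}j\Big)^j\leq1+2^{1-s}.$$
Second, let $U_s=1/N_s$ if $N_s\geq1$ and $U_s=0$ otherwise.
As $U_s\leq\min\{1,N_s,2/(N_s+1)\}$, we have
$$\Erw\big[e^{4K_0U_s}\big]\leq1+e^{4K_0}\Erw[U_s]\leq1+2e^{4K_0}\min\{\mu_s,1/\mu_s\}.$$
Because $\mu_{s+1}/\mu_s\leq e^2\lambda\leq1/2$, these minima sum to at most $4$. This proves the claim.

By~\eqref{eq_b} we have $\frac{bn}2(1-2\Re q^{-1})+\frac{\lambda n}2=m$.
So~\eqref{eq_Phi1} and~\eqref{eq_Sigma} yield
$$|\Phi(\beta)|\leq O(1)R^{2n}\exp\Big(m-\frac{bn}2\big(1-2\Re q^{-1}\big)(1-\cos\theta)\Big),$$
and the lemma follows.
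\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_second}]
We only control $\Phi$ on an arc, but this is enough because its coefficients are non-negative.
Write $\Phi(\beta)=\sum_jp_je^{\ii j\theta}$ with $p_j=M_j(bn/2)^j/j!\geq0$.
The function $(1-|\theta|/\theta_0)_+$ has a non-negative Fourier transform and integral $\theta_0$.
Hence, by Lemma~\ref{Lem_sum},
$$\theta_0p_m\leq\int_{-\theta_0}^{\theta_0}\Big(1-\frac{|\theta|}{\theta_0}\Big)e^{-\ii m\theta}\Phi(\beta)\dd\theta=O\big(n^{-1/2}R^{2n}e^m\big).$$
By~\eqref{eq_b} we have $M_m=p_m\,m!\,m^{-m}|1-1/q|^{2m}$, and Stirling's formula gives~\eqref{eq_goal}.
\end{proof}

\section{Inside the disc}\label{Sec_disc}

\begin{proof}[Proof of Proposition~\ref{Prop_disc}]
The proof of Theorem~\ref{Thm_upper} shows that w.h.p.\ $1/\ln n\leq|W_n(q)|\leq\ln n$ for all $|q|\geq r-1$.
Assume that this event occurs.
Then all roots satisfy $|q_j|<r-1$, and Cauchy's estimate gives $|W_n'/W_n|\leq\ln^2n$ on $|q|=r$.
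Put $\tau_j=r-|q_j|$.

Logarithmic differentiation of $\prod_j(q-q_j)=q^{n-m}(q-1)^mW_n(q)$ gives
$$\sum_j\frac{q+q_j}{q-q_j}=n+\frac{2m}{q-1}+2q\frac{W_n'(q)}{W_n(q)}.$$
Take real parts at $q=-r$.
The $j$th term on the left becomes $(r^2-|q_j|^2)/|r+q_j|^2\geq\tau_j/(2r)$.
The right-hand side becomes $n(r+1-d)/(r+1)+o(n)$.
Thus $\sum_j\tau_j\leq Kn$, which is the first assertion.

For the second, let
$$g_j(q)=\ln\Big|\frac{r^2-q\bar q_j}{r(q-q_j)}\Big|.$$
The function $\ln|Z_q(G(n,m))|+\sum_jg_j(q)$ extends harmonically to the disc $|q|\leq r$.
On the boundary, $g_j=0$ and $|1-1/q|=|1-q/r^2|$.
So the maximum principle shows that, uniformly in the disc,
$$\ln|Z_q(G(n,m))|+\sum_jg_j(q)=n\ln r+m\ln|1-q/r^2|+o(n).$$
For real $q\in(1,r-t]$ we have $1-q/r^2\geq1-1/q$ and $\ln(r/q)\geq t/r$. Therefore
\begin{equation}\label{eq_inside}
\ln|W_n(q)|\geq\frac{tn}r-\sum_jg_j(q)-o(n).
\end{equation}

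It remains to bound the sum for most such $q$.
From $|r^2-q\bar q_j|\leq r^2-|q_j|^2+|q_j||q-q_j|$ we get
$$g_j(q)\leq\ln(1+2\tau_j/|q-q_j|).$$
If $|q-q_j|\geq t/2$, this is at most $4\tau_j/t$.
Otherwise $2\tau_j/t\geq1$, and Bernoulli's inequality bounds it by $(2\tau_j/t)\ln(1+t/|q-q_j|)$.
Combining the two cases, we obtain
$$\sum_jg_j(q)\leq\frac{2Kn}t\big(2+\Lambda(q)\big),\qquad\text{where }\Lambda(q)=\sum_j\frac{\tau_j}{Kn}\Big(\ln\frac t{|q-q_j|}\Big)_+.$$
The weights $\tau_j/(Kn)$ sum to at most $1$. By convexity of the exponential function,
$$\int_{\mathbb R}\big(e^{\Lambda(q)/2}-1\big)\dd q\leq\int_{-t}^t\big(\sqrt{t/|x|}-1\big)\dd x=2t.$$
Recall that $t^2\geq16Kr$.
If $\sum_jg_j(q)>tn/(2r)$, then $\Lambda(q)>t^2/(4Kr)-2\geq t^2/(8Kr)$.
By Markov's inequality, the set of such $q$ has measure at most
$$\frac{2t}{\exp(t^2/(16Kr))-1}\leq4t\exp\Big(-\frac{t^2}{16Kr}\Big).$$
For all other $q\in(1,r-t]$ the assertion follows from~\eqref{eq_inside}.
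\end{proof}

\end{document}
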